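# Approximation Schemes for Stochastic Dynamic Programs without Monotonicity or Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known frameworks that give fully polynomial time approximation schemes (FPTASs) for stochastic dynamic programs with an exponentially large scalar state need monotone or convex cost-to-go functions. We give a framework that needs neither. Its main application is the multi-period nonlinear newsvendor problem with order capacities and arbitrary quasiconvex (for instance, increasing) ordering costs. This problem has an FPTAS if the inventory costs are quasiconvex, whatever the demand distributions. It also has one if the demands are unimodal, whatever the piecewise monotone inventory costs. Apart from a monotone case that was essentially known, every other combination of cost and demand shapes is NP-hard to approximate within a ratio exponential in the horizon. This dichotomy holds both when the demands are given by oracles to their CDFs and when they can only be sampled. The proofs rest on two invariants of the Bellman recursion. One of them comes from a new inequality: convolution with a unimodal distribution never increases the total variation of the logarithm of a positive function.

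**Keywords:** Approximation algorithms, inventory control, $K$-approximation sets and functions, unimodality, variation diminishing operators.

## 1 Introduction

**Multi-period nonlinear newsvendor problem (NNV).** A vendor stocks a single item over $T$ periods, starting from a given level $I_1$. In period $t$ she observes the inventory level $I_t$ and orders a quantity $x_t$ from an integer interval $\mathcal A_t$, at cost $c_t(x_t)$. An integer demand $D_t$ with support in $[A_t,\dots,B_t]$ then arrives. The level becomes $I_{t+1}=I_t+x_t-D_t$, and she pays the inventory cost $h_t(I_{t+1})$. Negative levels stand for backlog and negative orders for disposal. The demands are independent. She seeks a policy that attains

$$z^*=\min E\sum_{t=1}^T\big[c_t(x_t)+h_t(I_{t+1})\big].\tag{1}$$

This is the basic single-item stochastic lot-sizing model. It is #P-hard even for linear costs [HKM+09].

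**Representation of the input.** We use the two models of Halman [Hal20]. In the *implicit* model each CDF $F_t$ is available through a value oracle. In the *sample-based* model only independent draws of $D_t$ are available. In both models the costs are given by value oracles and, after scaling, are integers in $[0,\dots,M]$. We are also given a number $\gamma\in(0,1/2]$ such that every value of every $F_t$ lies in $\{0,1\}\cup[\gamma,1-\gamma]$.

The input size counts $T$, $\log M$, $\log(1/\gamma)$, and the binary lengths of the given integers and of an oracle answer. The number of inventory levels may thus be exponential in the input size.

**Shapes.** Throughout, "increasing" and "decreasing" are meant weakly. A *shape* is a nonempty alternating word in the letters $\uparrow$ and $\downarrow$. A function on $[A,\dots,B]$ has shape $s_1\cdots s_k$ if there are *turning points* $A=a_0\le a_1\le\dots\le a_k=B$ such that it is monotone in direction $s_i$ on $[a_{i-1},\dots,a_i]$. Pieces may be single points, so a shape includes the shapes of all its subwords.

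We call functions of shape $\downarrow\uparrow$ *quasiconvex* and functions of shape $\uparrow\downarrow$ *unimodal*. A demand has at most $m$ modes if its probability mass function has shape $(\uparrow\downarrow)^m$, and it is unimodal if $m=1$. The turning points of the costs are listed in the input, since an oracle can hide them. In the implicit model, so is a mode of every demand that is declared unimodal.

**Approximation schemes.** Given $0<\epsilon\le1$, an FPTAS returns a number in $[z^*,(1+\epsilon)z^*]$ and a policy of expected cost at most $(1+\epsilon)z^*$. Its running time, and the time the policy needs per decision, are polynomial in the input size and $1/\epsilon$.

The existing frameworks use the fact that the Bellman recursion preserves monotonicity or convexity. General NNV has neither property. For this reason [Hal20] treats increasing ordering costs with quasiconvex inventory costs by a separate argument, which covers one period. Over many periods the cost-to-go function has no bounded shape. For example, allow no orders, let $D_t$ be uniform on $\{0,2^t\}$, and charge only the quasiconvex cost $h_T(I)=\mathbf 1[I\ne0]$. Then $z^*$, as a function of $I_1$, has $2^T$ strict local minima.

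### 1.1 Our results

Our first theorem covers the multi-period model formulated in the introduction of [Hal20]. It allows setup costs, truckload costs, capacities, and arbitrary increasing holding and backlogging costs.

**Theorem 1.1.** *Implicit NNV with quasiconvex ordering costs and quasiconvex inventory costs admits an FPTAS, for arbitrary demand distributions.*

The second theorem moves the assumption from the inventory costs to the demands. The inventory costs may now include volume rebates, forbidden zones, or several target ranges.

**Theorem 1.2.** *Implicit NNV with quasiconvex ordering costs and unimodal demands admits an FPTAS, for arbitrary inventory costs. The running time is polynomial in the number of their monotone pieces.*

These two theorems complete the list of tractable shapes. Let $\mathrm{NNV}(\alpha,\beta,m)$ be the problem in which all $c_t$ have shape $\alpha$, all $h_t$ have shape $\beta$, and all demands have at most $m$ modes.

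**Theorem 1.3 (Dichotomy).** *Implicit $\mathrm{NNV}(\alpha,\beta,m)$ admits an FPTAS in each of the following cases:*

- *(a) $\alpha,\beta\in\{\uparrow,\downarrow,\downarrow\uparrow\}$;*
- *(b) $\alpha\in\{\uparrow,\downarrow,\downarrow\uparrow\}$ and $m=1$;*
- *(c) $\beta\in\{\uparrow,\downarrow\}$.*

*In every other case it is NP-hard to approximate $z^*$ within ratio $2^T$, and NP-hard to find a policy of cost at most $2^Tz^*$, even if all data are explicit.*

The boundary is the same when the demands can only be sampled.

**Theorem 1.4.** *Let $0<\delta<1$. In cases (a)–(c), sample-based NNV has an algorithm that draws*
$$N=O\Big(\frac{T^2}{\gamma\epsilon^2}\log\frac{T}{\gamma\delta}\Big)$$
*samples of each demand, runs in time polynomial in $N$ and the input size, and with probability at least $1-\delta$ returns a policy of expected cost at most $(1+\epsilon)z^*$. In every other case no such algorithm exists, with any polynomial sample size, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

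The positive results come from a framework for dynamic programs (DPs) in which the cost of an action and the law of the noise may depend on the state.

**Theorem 1.5.** *Every implicit stochastic DP that satisfies Conditions 1, 2 and 3 of Section 5 admits an FPTAS.*

Theorem 5.2 gives a version for maximization. It includes maximizing the probability that a controlled process stays in prescribed sets.

**Technique used.** We bound how much the cost-to-go functions oscillate on a logarithmic scale. The *log-variation* of a positive function $\varphi$ is
$$V(\varphi)=\sum_i\big|\ln\varphi(i+1)-\ln\varphi(i)\big|.$$
A function can be approximated to relative error $\epsilon$ by a step function with $O(1+V(\varphi)/\epsilon)$ steps. However, a single expectation can nearly double $V$, so a naive bound is exponential in $T$. We prevent this growth in two ways.

First, call a function *bimonotone* if it is the sum of a nonnegative increasing function and a nonnegative decreasing function. Such functions have small log-variation, and expectations clearly preserve them. We characterize them by their level sets and deduce that minimization over the order quantity preserves them too.

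Second, for every unimodal $D$ and every positive $\varphi$ we prove
$$V\big(E\,\varphi(\cdot-D)\big)\le V(\varphi).\tag{2}$$
The minimization does not increase $V$ either. Since the constant in both inequalities is exactly 1, they can be iterated over all periods. A rounding procedure that respects both invariants then yields the algorithm.

### 1.2 Relevance to existing literature

**Frameworks for approximation schemes.** Woeginger [Woe00] treats deterministic DPs. For stochastic DPs, [HKM+09] introduced $K$-approximation sets and functions, and [HKL+14] developed them into a framework for monotone and convex DPs. Later work gave faster schemes [HNO15], implicit and sample-based distributions [Hal20], vector actions [HN19], simpler conditions for monotone DPs [AH21], and continuous states [HN22]. All of these stochastic frameworks assume monotonicity or convexity.

**Inventory control models.** Table 1 lists the closest results known to us. The nearest multi-period stochastic result is that of Halman, Orlin and Simchi-Levi [HOS12]. It allows increasing ordering costs and a lead time, but requires linear holding, backlogging and disposal costs. Sample bounds for linear costs are studied in [LRS07, CSL19] and, for additive error, in [XMX24, QSZ26].

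| Source | Periods | Ordering cost | Inventory cost | Demand |
|---|---|---|---|---|
| [CKP06] | $T$ | increasing | quasiconvex | deterministic |
| [HKM+09, HKL+14, Hal20] | $T$ | convex | convex | arbitrary |
| [HOS12] | $T$ | increasing | linear | arbitrary |
| [Hal20, Thm. 1.5] | 1 | increasing | quasiconvex | arbitrary |
| Theorem 1.1 | $T$ | quasiconvex | quasiconvex | arbitrary |
| Theorem 1.2 | $T$ | quasiconvex | piecewise monotone | unimodal |

*Table 1: FPTASs for single-item inventory control.*

**Variation diminishing operators.** The classical theory counts sign changes and relies on total positivity [Kar68]. It has long been used to find the structure of optimal inventory policies, see for example [Por71]. Convolution with a distribution preserves unimodality only if the distribution is log-concave [Ibr56, KG71]. For instance, $(3,1,1)$ convolved with itself is $(9,6,7,2,1)$. Inequality (2) holds for all unimodal distributions, including those that create new local extrema. We have not found it in the literature.

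**Sums of random variables.** An FPTAS is known for the CDF of a sum of independent integer variables [LS14]. One is also known for its point probabilities when the summands are uniform on intervals, which amounts to counting two-rowed contingency tables [GKM+11]. Theorem 1.2 without orders gives an FPTAS for the point probabilities of every sum of independent unimodal variables.

### 1.3 Our contribution

The last section of [Hal20] asks for further tradeoffs between the structure of the costs and the structure of the demand. Theorems 1.3 and 1.4 determine all such tradeoffs that can be expressed by shapes, in both models of that paper.

The main new ingredients are Proposition 3.4 and Theorem 3.7. We borrow the rounding of a monotone function by binary search from [HKM+09], and the use of a very small additive error alongside the relative one from [HN22]. Computing a variation by counting level crossings goes back to Banach [Ban25]. Case (c) of Theorem 1.3 is essentially the known monotone case. Our framework does not contain the earlier ones, because they also allow the action to interact with the noise.

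### 1.4 Preliminaries

An *interval* is a finite set $[A,\dots,B]$ of consecutive integers. An *end interval* of an interval $S$ is a subinterval that contains an endpoint of $S$. The *components* of a subset of $S$ are its maximal subintervals.

We write $\Delta\varphi(i)=\varphi(i+1)-\varphi(i)$ and $\mathrm{Var}(\varphi)=\sum_i|\Delta\varphi(i)|$, so that $V(\varphi)=\mathrm{Var}(\ln\varphi)$. The extreme values of $\varphi$ are $\varphi^{\min}$ and $\varphi^{\max}$. A function $\tilde\varphi$ is a *$K$-approximation* of $\varphi$ if $\varphi\le\tilde\varphi\le K\varphi$. A step function is stored as a sorted list of intervals and values.

Bimonotone functions are closed under addition and under multiplication by nonnegative constants. A nonnegative quasiconvex function $\varphi$ with turning point $x^*$ is bimonotone, because $\varphi=\varphi\mathbf 1_{x\le x^*}+\varphi\mathbf 1_{x>x^*}$.

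## 2 Two impossibility results

Both reductions are from Subset Sum. Given positive integers $a_1,\dots,a_n$ and $B$, this problem asks whether some of the $a_i$ add up to $B$.

**Proposition 2.1.** *The hardness statement of Theorem 1.3 holds if $\alpha$ contains $\uparrow\downarrow$ and $\beta$ contains both letters, even for deterministic demands.*

**Proof.** Let $T=n+1$ and $I_1=0$. For $t\le n$ let $\mathcal A_t=[0,\dots,a_t]$, and let $c_t$ be 0 at the two endpoints and 1 elsewhere. The last period allows only the order 0, at no cost. Let $D_n=B$ and let all other demands be 0. Put $h_n(I)=\mathbf 1[I>0]$ and $h_{n+1}(I)=\mathbf 1[I<0]$, and let all other inventory costs vanish.

Each $h_t$ is monotone and so has shape $\beta$. A sequence of orders costs 0 exactly when it solves the Subset Sum instance. Hence an approximate value decides the instance, and so does running an approximately optimal policy. ∎

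**Proposition 2.2.** *The hardness statement of Theorem 1.3 holds if $\beta$ contains $\uparrow\downarrow$ and $m\ge2$.*

**Proof.** By doubling, assume that $B$ and all $a_i$ are even. Let $T=n$ and $I_1=B$, and let $D_t$ be uniform on $\{0,a_t\}$. The only nonzero inventory cost is $h_T(I)=2\cdot4^T\,\mathbf 1[I=0]$. The only decision is in period 1, where the vendor orders either nothing at cost 0 or one unit at cost 1. (If $\alpha=\downarrow$, replace the order $1$ by $-1$.)

The paid order makes the inventory level odd in all later periods, so its total cost is 1. Ordering nothing costs 0 on a no-instance and at least $2^{T+1}$ on a yes-instance. Thus $z^*=0$ on a no-instance and $z^*=1$ on a yes-instance. A policy of cost at most $2^Tz^*$ places the paid order exactly on yes-instances. ∎

The only shapes that do not contain $\uparrow\downarrow$ are $\uparrow$, $\downarrow$ and $\downarrow\uparrow$. Suppose that (a), (b) and (c) all fail. Then $\beta$ contains both letters. If $\alpha$ contains $\uparrow\downarrow$, Proposition 2.1 applies. Otherwise the failure of (a) and (b) gives the hypothesis of Proposition 2.2. This proves the negative part of Theorem 1.3.

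## 3 Two invariants of the Bellman recursion

### 3.1 Level sets

Let $\varphi$ be a real function on $S=[A,\dots,B]$ and let $\lambda\in\mathbb R$. We define three counts:

- $\nu_\varphi(\lambda)$ is the number of components of $\{\varphi\le\lambda\}$;
- $\chi_\varphi(\lambda)$ is the number of *crossings*, that is, pairs $\{i,i+1\}\subseteq S$ with exactly one point in $\{\varphi\le\lambda\}$;
- $e_\varphi(\lambda)=\mathbf 1[\varphi(A)>\lambda]+\mathbf 1[\varphi(B)>\lambda]$.

Each component ends on each side either at a crossing or at an endpoint of $S$. Therefore
$$\chi_\varphi=2\nu_\varphi-2+e_\varphi.\tag{3}$$
A pair is a crossing when $\lambda$ lies between its two values. So for $\varphi\ge0$, and in the last identity for $\varphi>0$,
$$\mathrm{Var}(\varphi)=\int_0^\infty\chi_\varphi\,d\lambda,\qquad \varphi(A)+\varphi(B)=\int_0^\infty e_\varphi\,d\lambda,\qquad V(\varphi)=\int_0^\infty\chi_\varphi\,\frac{d\lambda}{\lambda}.\tag{4}$$

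**Proposition 3.1.** *A function $\varphi\ge0$ is bimonotone if and only if $\int_0^\infty(1-\nu_\varphi(\lambda))\,d\lambda\ge0$. In that case one decomposition is*
$$\varphi^\uparrow(x)=\sum_{A\le i<x}\max\{\Delta\varphi(i),0\},\qquad\varphi^\downarrow=\varphi-\varphi^\uparrow.\tag{5}$$

**Proof.** By (3) and (4), the integral equals $\frac12\big(\varphi(A)+\varphi(B)-\mathrm{Var}(\varphi)\big)$. Suppose $\varphi=u+w$, with $u\ge0$ increasing and $w\ge0$ decreasing. Then $\mathrm{Var}(\varphi)\le u(B)+w(A)\le\varphi(B)+\varphi(A)$, so the integral is nonnegative.

Conversely, the function $\varphi^\uparrow$ in (5) is nonnegative and increasing, and $\varphi^\downarrow$ is decreasing. We have $\varphi^\uparrow(B)=\frac12(\mathrm{Var}(\varphi)+\varphi(B)-\varphi(A))$. Hence $\varphi^\downarrow(B)$ equals the integral, and if the integral is nonnegative then $\varphi^\downarrow\ge0$. ∎

**Proposition 3.2 (Calculus of log-variation).** *Let $\varphi,\psi$ be positive functions on $S$, and let $a>0$.*

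1. *$V(a\varphi)=V(\varphi)$ and $V(\varphi+\psi)\le V(\varphi)+V(\psi)$.*
2. *If $\rho:S\to S$ is increasing, then $V(\varphi\circ\rho)\le V(\varphi)$. Composition with $\rho$ also preserves bimonotone functions.*
3. *If $\varphi$ has $k$ monotone pieces, then $V(\varphi)\le k\ln(\varphi^{\max}/\varphi^{\min})$.*
4. *If $\varphi$ is bimonotone, then $V(\varphi)\le2\ln(\varphi^{\max}/\varphi^{\min})+2$.*

**Proof.** The ratio of two consecutive values of $\varphi+\psi$ lies between the corresponding ratios for $\varphi$ and $\psi$. This gives part 1. Part 2 follows from the triangle inequality and the fact that composition with $\rho$ preserves monotone functions. Part 3 follows by telescoping on each piece.

For part 4, note that $\nu_\varphi=0$ below $\varphi^{\min}$, that $\nu_\varphi\ge1$ from $\varphi^{\min}$ on, and that $\nu_\varphi=1$ from $\varphi^{\max}$ on. Proposition 3.1 therefore gives $\int_{\varphi^{\min}}^{\varphi^{\max}}(\nu_\varphi-1)\,d\lambda\le\varphi^{\min}$. By (3) and (4),
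$$V(\varphi)\le\int_{\varphi^{\min}}^{\varphi^{\max}}\frac{2+2(\nu_\varphi-1)}{\lambda}\,d\lambda\le2\ln\frac{\varphi^{\max}}{\varphi^{\min}}+2.\qquad∎$$

### 3.2 Minimization

**Definition 3.3.** A *moving cost* on $S$ is a function $\kappa:S\times S\to[0,\infty]$ with $\kappa(I,I)=0$ for all $I$ and
$$\kappa(I',y')\le\kappa(I,y)\quad\text{whenever } I\le I'\le y'\le y\ \text{ or }\ I\ge I'\ge y'\ge y.$$
Its operator is $(C\varphi)(I)=\min_{y\in S}\{\kappa(I,y)+\varphi(y)\}$.

In words, a part of a move never costs more than the whole move. The value $\infty$ marks a forbidden move.

**Proposition 3.4.** *For every real function $\varphi$ on $S$ we have $\nu_{C\varphi}\le\nu_\varphi$ and $\chi_{C\varphi}\le\chi_\varphi$. Consequently, $C$ preserves bimonotone functions, and $V(C\varphi)\le V(\varphi)$ for $\varphi>0$.*

**Proof.** Let $\psi=C\varphi$, so that $\varphi^{\min}\le\psi\le\varphi$. Fix $\lambda$. Then $\{\varphi\le\lambda\}\subseteq\{\psi\le\lambda\}$, and hence $e_\psi\le e_\varphi$.

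Suppose $\psi(I)\le\lambda$, and let $y$ attain the minimum for $I$. Then $\varphi(y)\le\lambda$. Every $I'$ between $I$ and $y$ satisfies
$$\psi(I')\le\kappa(I',y)+\varphi(y)\le\kappa(I,y)+\varphi(y)\le\lambda.$$
So the component of $\{\psi\le\lambda\}$ that contains $I$ also contains $y$. It therefore contains the whole component of $\{\varphi\le\lambda\}$ around $y$. This proves $\nu_\psi\le\nu_\varphi$, and (3) gives $\chi_\psi\le\chi_\varphi$. The two consequences follow from Proposition 3.1 and from (4). ∎

### 3.3 Expectation

A *kernel* $P$ from an interval $S$ to an interval $S'$ assigns to each $y\in S$ a probability distribution $P(y,\cdot)$ on $S'$. We write $(P\varphi)(y)=\sum_iP(y,i)\varphi(i)$.

**Definition 3.5.** A kernel $P$ is *monotone* if it maps increasing functions to increasing functions. It is *unimodal* if it is monotone and $P\mathbf 1_J$ is unimodal for every interval $J\subseteq S'$.

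By linearity, a monotone kernel preserves decreasing functions as well, and so it preserves bimonotone functions. Lemma 6.1 will show that subtracting a unimodal demand defines a unimodal kernel.

**Lemma 3.6.** *Let $\varphi>0$, $0\le u\le\varphi$ and $s>0$. If $u$ is monotone, then $V(\varphi+su)\le V(\varphi)+\ln(1+s)$. If $u$ is unimodal, then $V(\varphi+su)\le V(\varphi)+2\ln(1+s)$.*

**Proof.** Suppose that $u$ is increasing. Let $r=\ln(1+su/\varphi)$. Then $0\le r\le\ln(1+s)$ and $\ln(\varphi+su)=\ln\varphi+r$. We claim that at every $i$,
$$|\Delta\ln(\varphi+su)|\le|\Delta\ln\varphi|+\Delta r.\tag{6}$$
The last term carries no absolute value.

If $\Delta\varphi(i)\ge0$, then both $\varphi$ and $\varphi+su$ increase from $i$ to $i+1$, and (6) is an equality. If $\Delta\varphi(i)<0$, then $u/\varphi$ increases from $i$ to $i+1$. In that case $\Delta r(i)\ge0$, and (6) is the triangle inequality.

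Summing (6) over $i$, the terms $\Delta r$ telescope to at most $\ln(1+s)$. The decreasing case follows by reflection. For unimodal $u$, split the domain at the turning point and add the two bounds. ∎

**Theorem 3.7.** *If $P$ is a unimodal kernel, then $V(P\varphi)\le V(\varphi)$ for every $\varphi>0$.*

**Proof.** Let $\lambda_1<\dots<\lambda_n$ be the values of $\varphi$. We build $\varphi$ from below, starting with the constant function $\psi=\lambda_1$, for which $V(P\psi)=0$. For $j=1,\dots,n-1$, take the components $J$ of $\{\varphi>\lambda_j\}$ one at a time, and raise $\psi$ on $J$ from $\lambda_j$ to $\lambda_{j+1}$. At the end $\psi=\varphi$.

Consider one such step. Just before it we have $\psi\ge\lambda_j\mathbf 1_J$, so $u=\lambda_jP\mathbf 1_J$ satisfies $0\le u\le P\psi$. The step replaces $P\psi$ by $P\psi+su$, where $1+s=\lambda_{j+1}/\lambda_j$.

We have $J\ne S'$, because $\varphi$ attains $\lambda_1$. If $J$ is an end interval, then it accounts for one crossing at level $\lambda_j$, and $u$ is monotone. Otherwise it accounts for two crossings, and $u$ is unimodal. In both cases Lemma 3.6 shows that $V(P\psi)$ grows by at most $\ln(\lambda_{j+1}/\lambda_j)$ per crossing. By (4),
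$$V(P\varphi)\le\sum_{j=1}^{n-1}\chi_\varphi(\lambda_j)\ln\frac{\lambda_{j+1}}{\lambda_j}=V(\varphi).\qquad∎$$

**Remark.** The inequality fails with two modes. Let $\varphi=\eta+\mathbf 1_{\{0\}}$ and let $D$ be uniform on $\{0,2\}$. The expectation changes the log-variation from $2\ln(1+1/\eta)$ to $4\ln(1+1/(2\eta))$, which for small $\eta$ is almost twice as much.

## 4 Succinct approximations that preserve the invariants

An arbitrary $K$-approximation of $\varphi$ may have much larger log-variation than $\varphi$, and it need not be bimonotone when $\varphi$ is. We therefore use a first approximation only to select breakpoints, and then evaluate $\varphi$ exactly at those points.

Fix $1<K\le2$, and let $U\ge2$ bound the sizes of all domains. The input of Algorithm 1 is a function $\varphi=u_1\oplus\dots\oplus u_r$ on $S$, where $r\le U$ and $\oplus$ is one of $+$, $\min$ and $\max$. Each term $u_j$ is positive and is given by an oracle together with its turning points.

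> **Function** COMPRESS$(\varphi)$
>
> 1. Compute a step function $\tilde u_j$ that $K$-approximates $u_j$, for each $j$.
> 2. Compute the step function $\tilde\varphi=\tilde u_1\oplus\dots\oplus\tilde u_r$.
> 3. Let $w_0=\min S$. While possible, let $w_{i+1}$ be the first $x>w_i$ with $\tilde\varphi(x)/\tilde\varphi(w_i)\notin[K^{-2},K^2]$.
> 4. Return $\hat\varphi=K^3\,\varphi\circ\rho$, where $\rho(x)$ is the largest $w_i\le x$.

*Algorithm 1: Compressing a sum, minimum or maximum of piecewise monotone functions.*

**Proposition 4.1.** *The output $\hat\varphi$ is a $K^6$-approximation of $\varphi$ with at most $1+V(\varphi)/\ln K$ steps. It satisfies $V(\hat\varphi)\le V(\varphi)$, and it is bimonotone if $\varphi$ is.*

*Suppose that the terms have $q$ monotone pieces in total, and that $\ln(u_j^{\max}/u_j^{\min})\le L$ for all $j$, where $L\ge1$. Then COMPRESS uses $O\big((qL\log U+rV(\varphi))/\ln K\big)$ arithmetic operations and evaluations of terms.*

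**Proof.** We have $\varphi\le\tilde\varphi\le K\varphi$. If $\rho(x)=w_i$, then
$$\varphi(x)\le\tilde\varphi(x)\le K^2\tilde\varphi(w_i)\le K^3\varphi(w_i).$$
In the same way $\varphi(w_i)\le K^3\varphi(x)$. Hence $\varphi\le\hat\varphi\le K^6\varphi$.

The values of $\tilde\varphi$ at $w_i$ and $w_{i+1}$ differ by a factor greater than $K^2$. So the values of $\varphi$ there differ by a factor greater than $K$, which bounds the number of steps. The map $\rho$ is increasing, and Proposition 3.2 gives the two preservation claims.

Line 1 is the construction of [HKM+09]. On an increasing piece that starts at $a$, find by binary search the last $b$ with $u_j(b)\le Ku_j(a)$. Set $\tilde u_j=u_j(b)$ on $[a,\dots,b]$ and continue from $b+1$. Decreasing pieces are symmetric. This creates $O(qL/\ln K)$ steps in total, at a cost of $O(\log U)$ each.

Lines 2 and 3 sweep over these steps from left to right. Keeping the current values of the $r$ terms in a balanced tree costs $O(\log U)$ per step. Line 4 evaluates $r$ terms at each $w_i$. ∎

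Both operators of the Bellman recursion, applied to a step function, produce an input of the required form.

**Proposition 4.2.** *Let $\varphi\ge\eta>0$ be a step function with $n$ steps, and let $L\ge\max\{1,\ln(U\varphi^{\max}/\eta)\}$. Assume oracles for $\kappa(I,y)$ and for $(P\mathbf 1_J)(y)$, where $J$ is any interval. Let $\psi$ be one of the following:*

- *(i) $P\varphi$, where $P$ is monotone and $\varphi-\eta$ is bimonotone;*
- *(ii) $P\varphi$, where $P$ is unimodal and an oracle returns a turning point of $P\mathbf 1_J$;*
- *(iii) $C\varphi$.*

*Then COMPRESS$(\psi)$ can be carried out with $O\big(n(L\log U+V(\psi))/\ln K\big)$ operations and oracle calls.*

**Proof.** Let $\varphi$ have value $v_j$ on its $j$th step $J_j$. In each case we exhibit the terms and apply Proposition 4.1.

(i) Decompose $\varphi-\eta=u+w$ by (5). Both parts are constant on each $J_j$. Then $\psi=(\eta/2+Pu)+(\eta/2+Pw)$. The two terms are monotone, and each is evaluated with $O(n)$ oracle calls.

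(ii) Write $\psi=\sum_j\big(\eta/n+(v_j-\eta)P\mathbf 1_{J_j}\big)$. Each term is unimodal and has values in $[\eta/n,\varphi^{\max}]$.

(iii) Let $y_j(I)$ be the point of $J_j$ nearest to $I$. By Definition 3.3, it minimizes $\kappa(I,\cdot)$ over $J_j$. Since $C\varphi\le\varphi^{\max}$, we get
$$\psi=\min_j u_j,\qquad u_j(I)=\min\{\varphi^{\max},\,v_j+\kappa(I,y_j(I))\}.$$
Each $u_j$ is decreasing up to $J_j$, constant on $J_j$, and increasing after it. ∎

## 5 Implicit stochastic DP

### 5.1 Model statement

In period $t$ the system is in a state $I\in S_t$ and incurs the cost $g_t(I)$. The controller moves it to some $y\in S_t$ at cost $\kappa_t(I,y)$. The next state is drawn from $P_t(y,\cdot)$. With $C_t$ denoting the operator of $\kappa_t$, the Bellman recursion is
$$z_{T+1}=g_{T+1},\qquad G_t=P_tz_{t+1},\qquad z_t=g_t+C_tG_t,\tag{7}$$
and $z^*=z_1(I_1)$. We impose three conditions.

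**Condition 1.** Each $S_t$ is a given interval of size at most $U$. Oracles return $g_t(I)$, $\kappa_t(I,y)$, and $(P_t\mathbf 1_J)(y)$ for intervals $J$. All $g_t$ and all finite values of $\kappa_t$ are integers in $[0,\dots,M]$. Each $g_t$ has at most $k$ monotone pieces, with given turning points.

**Condition 2.** Each $\kappa_t$ is a moving cost.

**Condition 3.** There are given numbers $\gamma\in(0,1]$ and $\tau\in[1,\dots,T+1]$ with the following properties.

- (i) **(Bimonotone periods)** For $\tau\le t\le T$, the kernel $P_t$ is monotone and $g_{t+1}$ is bimonotone. For every end interval $J$, the positive values of $P_t\mathbf 1_J$ are at least $\gamma$.
- (ii) **(Unimodal periods)** For $t<\tau$, the kernel $P_t$ is unimodal, and an oracle returns a turning point of $P_t\mathbf 1_J$ for every interval $J$. The positive entries of $P_t$ are at least $\gamma$.

Theorem 1.1 will use $\tau=1$, and Theorem 1.2 will use $\tau=T+1$.

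**Lemma 5.1.** *Every positive value of $z_t$ or $G_t$ is at least $\gamma^{T+1-t}$.*

**Proof.** We use backward induction. The claim holds for $z_{T+1}$ because the costs are integers.

Suppose $G_t(y)>0$. Then the set $X=\{z_{t+1}>0\}$ has positive probability under $P_t(y,\cdot)$. For $t<\tau$, this probability is at least $\gamma$ by Condition 3(ii). For $t\ge\tau$, Proposition 3.4 and backward induction on (7) show that $z_{t+1}$ is bimonotone. So $X$ is a union of at most two end intervals, and its probability is at least $\gamma$ by Condition 3(i).

In both cases $G_t(y)\ge\gamma\cdot\gamma^{T-t}$. Finally, each value of $z_t$ is a nonnegative integer plus a value of $G_t$. ∎

### 5.2 FPTAS design and analysis

> **Procedure** FPTAS$(\epsilon)$
>
> 1. $K\leftarrow1+\epsilon/(80T)$ and $\eta\leftarrow\epsilon\gamma^T/(4(T+1))$
> 2. $\hat g_t\leftarrow$ COMPRESS$(g_t+\eta)$ for $t=1,\dots,T+1$, and $\hat z_{T+1}\leftarrow\hat g_{T+1}$
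> 3. **for** $t:=T$ **downto** 1 **do** lines 4–6
> 4. $\quad\hat G_t\leftarrow$ COMPRESS$(P_t\hat z_{t+1})$
> 5. $\quad\hat H_t\leftarrow$ COMPRESS$(C_t\hat G_t)$
> 6. $\quad\hat z_t\leftarrow\hat g_t+\hat H_t$
> 7. Return the policy $\pi$ that moves from $I$ in period $t$ to a minimizer of $\kappa_t(I,\cdot)+\hat G_t$.
> 8. Return the value $\hat z_1(I_1)$ if it is at least $\gamma^T$, and 0 otherwise.

*Algorithm 2: An FPTAS for DPs that satisfy Conditions 1–3.*

As in Proposition 4.2(iii), the policy needs to examine only one point in each step of $\hat G_t$.

**Proof. (of Theorem 1.5)**

*The calls are legal.* For $t>\tau$, the function $\hat g_t-\eta=K^3g_t\circ\rho+(K^3-1)\eta$ is bimonotone. Suppose that $t\ge\tau$ and that $\hat z_{t+1}-\eta$ is bimonotone. By the monotonicity of $P_t$ and Propositions 3.4 and 4.1, so are $P_t\hat z_{t+1}$, $\hat G_t$, $C_t\hat G_t$ and $\hat H_t$. By backward induction, $\hat z_t-\eta$ is bimonotone for all $t>\tau$. All computed functions are at least $\eta$. Hence Proposition 4.2 applies to every call in lines 4 and 5.

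*Approximation ratio.* Proposition 4.1 gives
$$P_t\hat z_{t+1}\le\hat G_t\le K^7P_t\hat z_{t+1},\qquad C_t\hat G_t\le\hat H_t\le K^6C_t\hat G_t,\qquad g_t+\eta\le\hat g_t\le K^6(g_t+\eta).\tag{8}$$
The spare factor $K$ in the first bound is for use in Section 7. Let $z_t^\pi$ be the cost-to-go function of $\pi$. We claim that
$$z_t\le z_t^\pi\le\hat z_t\le K^{13(T+1-t)+6}\big(z_t+(T+2-t)\eta\big).\tag{9}$$
This is clear for $t=T+1$. Assume it for $t+1$, and let $\pi$ move from $I$ to $y$ in period $t$. Then
$$z_t^\pi(I)=g_t(I)+\kappa_t(I,y)+(P_tz_{t+1}^\pi)(y)\le g_t(I)+\kappa_t(I,y)+\hat G_t(y)\le\hat z_t(I).\tag{10}$$
The operators $P_t$ and $C_t$ preserve pointwise inequalities and commute with adding constants. For $a\ge1$ we have $P_t(a\varphi)=aP_t\varphi$ and $C_t(a\varphi)\le aC_t\varphi$. Together with (8), these facts give the last inequality of (9).

Since $K^{13T+6}\le e^{\epsilon/4}\le1+\epsilon/2$, we obtain
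$$\hat z_t\le(1+\epsilon/2)\big(z_t+\epsilon\gamma^T/4\big)\qquad\text{for all } t.\tag{11}$$
If $z^*>0$, then $z^*\ge\gamma^T$ by Lemma 5.1. Hence
$$z^*\le z_1^\pi(I_1)\le\hat z_1(I_1)\le(1+\epsilon/2)(1+\epsilon/4)z^*\le(1+\epsilon)z^*.$$

Now suppose $z_t(I)=0$ for some $t\le T$, and let $\pi$ move from $I$ to $y$. By (11), $\hat z_t(I)<\gamma^T$. From (10) and $G_t\le\hat G_t$ we get $g_t(I)+\kappa_t(I,y)+G_t(y)<\gamma^T$. By integrality and Lemma 5.1, all three terms vanish. So $\pi$ pays nothing in period $t$, and almost surely the next state has $z_{t+1}=0$. Therefore, if $z^*=0$, then $\pi$ has cost 0 and line 8 returns 0.

*Running time.* Never moving is feasible, so $z_t\le(T+1)M$. By (8) and (11), all computed functions have values in $[\eta,6(T+1)M]$. Put
$$L=\ln\frac{6(T+1)MU}{\eta}=O\Big(T\log\frac1\gamma+\log\frac{TMU}{\epsilon}\Big).$$
By Proposition 3.2, $V(\hat g_t)\le V(g_t+\eta)\le kL$, and so $V(\hat z_t)\le V(\hat H_t)+kL$.

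For $t\ge\tau$, the inputs and outputs of lines 4 and 5 are bimonotone, so their log-variation is at most $2L+2\le4L$. For $t<\tau$, Theorem 3.7 and Propositions 3.4 and 4.1 give
$$V(\hat H_t)\le V(C_t\hat G_t)\le V(\hat G_t)\le V(P_t\hat z_{t+1})\le V(\hat z_{t+1}).$$
Hence every function passed to COMPRESS has log-variation at most $(4+k\tau)L$, and each of $\hat g_t,\hat G_t,\hat H_t,\hat z_t$ has $O(k\tau LT/\epsilon)$ steps. By Propositions 4.1 and 4.2, the total number of arithmetic operations and oracle calls is
$$O\Big(\frac{k^2\tau^2T^3L^2\log U}{\epsilon^2}\Big).$$

It remains to bound the lengths of the numbers. Take a common denominator for the numbers of period $t+1$. Multiply it by the denominators of the oracle answers of period $t$, and by $O(1)$ further integers of polynomial length that come from $K$, $\eta$ and the number of steps. The result is a common denominator for period $t$. So all numbers have polynomial length. ∎

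### 5.3 Maximization problems

With unimodal kernels the method also handles rewards and termination. Let $R_t\le M$ be an integer that bounds the finite values of $\kappa_t$, so that a feasible move earns $R_t-\kappa_t(I,y)\ge0$. Let $W_t\subseteq S_t$ be a union of at most $k$ given intervals, outside of which the process stops. Consider $z_{T+1}=g_{T+1}$ and
$$z_t(I)=g_t(I)+\mathbf 1_{W_t}(I)\,\max_{y\in S_t}\big\{R_t-\kappa_t(I,y)+(P_tz_{t+1})(y)\big\}.\tag{12}$$

**Theorem 5.2.** *Under Conditions 1–3 with $\tau=T+1$, a policy for (12) with expected reward at least $(1-\epsilon)z_1(I_1)$ can be computed in time polynomial in the input size and $1/\epsilon$.*

**Proof.** The maximization operator is $\bar C_t\varphi=R_t-C_t(-\varphi)$. Let $\varphi>0$ and $\psi=-C_t(-\varphi)\ge\varphi$. Proposition 3.4, applied to $-\varphi$, gives $\chi_\psi\le\chi_\varphi$ at all but finitely many levels. Hence $V(\bar C_t\varphi)\le V(\psi)\le V(\varphi)$.

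For a step function $\varphi\ge\eta$, the function $\bar C_t\varphi$ is the maximum of the unimodal terms $\max\{\eta,\,v_j+R_t-\kappa_t(I,y_j(I))\}$. So it can be compressed as in Proposition 4.2(iii).

Run Algorithm 2 with $\bar C_t$ in line 5, with $\hat z_t=\hat g_t+\mathbf 1_{W_t}\hat H_t$ in line 6, and with a maximizer of $\hat G_t-\kappa_t(I,\cdot)$ in line 7. Since the rewards are nonnegative, backward induction on (8) now gives
$$z_t\le\hat z_t\le K^{13(T+1-t)+6}\big(z_t^\pi+(T+2-t)\eta\big).$$
In particular, the computed values remain in $[\eta,6(T+1)M]$. At most $2k$ adjacent pairs cross the boundary of $W_t$, so $V(\hat z_t)\le V(\hat H_t)+3kL$. The running time bound is therefore unchanged.

Lemma 5.1 holds with the same proof. If $z^*=z_1(I_1)$ is positive, it is at least $\gamma^T$, and then $z^*\le(1+\epsilon/2)(z_1^\pi(I_1)+\epsilon z^*/4)$. This implies $z_1^\pi(I_1)\ge(1-\epsilon)z^*$. If $z^*=0$, every policy is optimal. ∎

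For example, let $g_t=R_t=0$ for $t\le T$, and let $g_{T+1}$ be the indicator of a target set. Then $z^*$ is the largest probability of staying in $W_1,\dots,W_T$ and ending in the target. It is approximated to relative error $\epsilon$ even when it is exponentially small.

## 6 An FPTAS for NNV

The unimodality claim in the next lemma is a special case of [KG71]. We prove it because we also need to locate the turning point.

**Lemma 6.1.** *Let $\xi$ be an integer random variable with finite support, and let $P(y,\cdot)$ be the law of $y+\xi$. Then $P$ is monotone. If $\xi$ is unimodal with a given mode, then $P$ is unimodal, and a turning point of $P\mathbf 1_J$ can be found with $O(1+\log|J|)$ queries to the CDF of $\xi$.*

**Proof.** Monotonicity is clear. Let $p$ be the mass function of $\xi$, let $\mu$ be its mode, and let $J=[a,\dots,b]$. Then
$$\Delta(P\mathbf 1_J)(y)=p(a-y-1)-p(b-y).$$
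For $y\le a-1-\mu$, both arguments are at least $\mu$, so the difference is nonnegative. For $y\ge b-\mu$, both are at most $\mu$, so it is nonpositive. On $[a-1-\mu,\dots,b-\mu]$, the first term decreases in $y$ and the second increases, so the difference is decreasing.

Thus $P\mathbf 1_J$ is unimodal on $\mathbb Z$, and a binary search on this last interval finds a turning point. The nearest point of the domain of $P$ is a turning point of the restriction. ∎

**Proof. (of Theorems 1.1 and 1.2)** Let $x_t^*$ be the given turning point of $c_t$, which minimizes $c_t$. Define the intervals
$$X_1=\{I_1\},\qquad S_t=X_t+\mathcal A_t-x_t^*,\qquad X_{t+1}=X_t+\mathcal A_t-[A_t,\dots,B_t],\qquad S_{T+1}=X_{T+1}.$$
Then $X_t\subseteq S_t$, the level $I_t$ always lies in $X_t$, and $\log|S_t|$ is polynomial in the input size. We regard $h_t$ as a function on $X_{t+1}$ and extend it to $S_{t+1}$ by its values at the endpoints. This keeps its shape.

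Represent the order $x$ at level $I$ by the move to $y=I+x-x_t^*$. Set
$$\kappa_t(I,y)=c_t(x_t^*+y-I)-c_t(x_t^*)$$
if $x_t^*+y-I\in\mathcal A_t$, and $\kappa_t(I,y)=\infty$ otherwise. This is a moving cost, because $c_t$ is quasiconvex. Let $P_t(y,\cdot)$ be the law of $y+x_t^*-D_t$. Let $g_1=0$ and $g_{t+1}=h_t+c_t(x_t^*)$.

From a level in $X_t$, every feasible order corresponds to a move within $S_t$, and the next level lies in $X_{t+1}$. So the policies of this DP and of (1) correspond, with equal costs. Conditions 1 and 2 hold, with $2M$ in place of $M$.

If all $h_t$ are quasiconvex, then all $g_t$ are bimonotone. Probabilities of end intervals are values of $F_t$ or of $1-F_t$. Hence Condition 3 holds with $\tau=1$.

If $D_t$ is unimodal, its smallest positive mass is at an end of its support and is therefore at least $\gamma$. If this is so for all $t$, then by Lemma 6.1, Condition 3 holds with $\tau=T+1$.

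In both cases Theorem 1.5 applies. ∎

**Proof. (of Theorem 1.3)** Section 2 gives the hardness, and Theorems 1.1 and 1.2 give cases (a) and (b). For case (c), suppose that all $h_t$ are decreasing. The increasing case is symmetric.

Replace $c_t$ by $\underline c_t(x)=\min\{c_t(x'):x'\in\mathcal A_t,\ x'\ge x\}$. This function is increasing, and it can be evaluated by querying $c_t$ at $x$ and at its turning points. The new instance falls under case (a), and its optimal value is at most $z^*$.

Given a policy for the new instance, simulate it on the observed demands. Whenever it orders $x$, order an $x'\ge x$ with $c_t(x')=\underline c_t(x)$. The real level is never below the simulated one, so the real cost is at most the simulated cost. Hence the two optimal values agree, and the guarantee carries over. ∎

**Remark (lost sales).** An increasing map of the state is a unimodal kernel, and its turning points can be found by binary search. After each demand, insert a period with no moves whose kernel is $I\mapsto\max\{I,0\}$. This extends Theorems 1.1 and 1.2 to lost sales. Other increasing maps model spoilage or the overflow of a finite warehouse.

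**Remark (lead times).** With backlogging and a lead time $\ell$, take the inventory position as the state, as usual. This replaces $h_t$ by $E\,h_{t+\ell}(\cdot-D_{t+1}-\dots-D_{t+\ell})$ for $t\le T-\ell$, and by 0 for later $t$.

Compute $\hat g_{t+1}$ by compressing $h_{t+\ell}+c_t(x_t^*)+\eta$ and then applying $\ell$ compressed expectations. The result has the invariants used in Section 5.2. Its ratio $K^{6(\ell+1)}$ fits in (9), and the positive values of $g_{t+1}$ are at least $\gamma^\ell$, which suffices for Lemma 5.1. The inventory costs of the first $\ell$ periods do not depend on the policy and form a separate instance without decisions. So Theorems 1.1 and 1.2 hold with a lead time as well.

## 7 Approximation schemes for sample-based NNV

We use the following bound of Wellner [Wel78, Lemma 1]. If $\Gamma$ is the empirical CDF of $N$ independent uniform variables on $[0,1]$ and $0<\theta<1$, then
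$$\mathrm{Prob}\Big(\sup_{\gamma\le p\le1}\big|\Gamma(p)/p-1\big|>\theta\Big)\le2e^{-N\gamma\theta^2/3}.\tag{13}$$
This is the Chernoff bound at $p=\gamma$. It extends to the supremum by Doob's inequality, because $\Gamma(p)/p$ is a martingale as $p$ decreases.

**Proof. (of Theorem 1.4)** The instances of Section 2 have $\gamma=1/2$ and can be sampled with fair coins. This gives the negative statement. Case (c) reduces to case (a) as in Section 6.

For cases (a) and (b), let $K$ be as in Algorithm 2 and put
$$\theta=\frac{K-1}{K+1},\qquad N=\Big\lceil\frac{3}{\gamma\theta^2}\ln\frac{4T}{\gamma\delta}\Big\rceil.$$
Then $(1+\theta)/(1-\theta)=K$ and $\theta=\Theta(\epsilon/T)$. From the samples we construct operators $Q_t$, each a positive multiple of a kernel. The kernel is monotone in case (a) and unimodal in case (b). With probability at least $1-\delta$ these operators will satisfy
$$P_t\varphi\le Q_t\varphi\le KP_t\varphi\qquad\text{for all } t,\tag{14}$$
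simultaneously for all bimonotone $\varphi$ in case (a), and for all $\varphi\ge0$ in case (b).

*Case (a).* Apply (13), through the quantile transform, to each $D_t$ and each $-D_t$. Every positive tail probability is at least $\gamma$, and tails of probability 0 receive no samples. So with probability at least $1-\delta$, all empirical lower and upper tail probabilities are between $1-\theta$ and $1+\theta$ times the true ones.

Let $Q_t$ be the kernel of the empirical distribution, divided by $1-\theta$. A bimonotone function is a nonnegative combination of indicators of end intervals, so (14) follows.

*Case (b).* The mass function $p$ of $D_t$ has at most $1/\gamma$ positive values, each at least $\gamma$. By the Chernoff bound and a union bound, with probability at least $1-\delta$ the empirical mass function $\hat p$ of every period satisfies $(1-\theta)p\le\hat p\le(1+\theta)p$. Define the unimodal function
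$$\bar p(d)=\min\Big\{\max_{d'\le d}\hat p(d'),\ \max_{d''\ge d}\hat p(d'')\Big\}.$$
Since $p$ is unimodal, $p(d)\ge\min\{p(d'),p(d'')\}$ whenever $d'\le d\le d''$. Hence $\hat p\le\bar p\le(1+\theta)p$. Define $Q_t$ like $P_t$, with the weights $\bar p/(1-\theta)$ in place of $p$. Then (14) holds, and $Q_t$ is a multiple of a unimodal kernel by Lemma 6.1.

In both cases, run Algorithm 2 with $Q_t$ in line 4. Positive factors affect neither invariant, so in case (a) every $\hat z_{t+1}$ is bimonotone. By (14) and Proposition 4.1, the bounds (8) hold for the true kernels $P_t$. The proof of the approximation ratio used only (8) and Lemma 5.1. It therefore bounds the true expected cost of the returned policy by $(1+\epsilon)z^*$.

The running time analysis is unchanged, and each oracle call for $Q_t$ is answered from the samples in polynomial time. ∎

The dependence of $N$ on $T$ is the same as in [Hal20, Thm. 1.3], and we have not tried to optimize it. A factor $1/\gamma$ is necessary by [Hal20, Thm. 1.4].

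## 8 Concluding remarks

For the multi-period nonlinear newsvendor problem, only two features of shape obstruct an FPTAS. One is an interior peak in the ordering cost. The other is an interior peak in the inventory cost together with demands that have more than one mode. Outside these cases the cost-to-go functions may still have exponentially many local minima, but after adding a very small constant their log-variation is polynomially bounded.

A classification by shapes ignores the heights of the peaks. It would be useful to know what can be achieved when the ordering cost is within a constant factor of an increasing function, as with non-monotone all-units discounts. A second question is whether the two invariants extend to models in which the action changes the law of the noise, such as random yield.
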